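# A Short Proof of the Limit Theory for Spectral Targeting in $\lambda$-GARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hetland (2020) showed that the spectral targeting estimator of the $\lambda$-GARCH model is strongly consistent when returns have two finite moments, and asymptotically normal when they have four. We give a short, self-contained proof of both results, with the same moment conditions and the same limiting covariance matrix. Glaeser's inequality for non-negative functions bounds the Hessian of the likelihood in all parameters at once. Initial values are handled by one estimate that involves no derivatives. The first step is linearized entry by entry, without embedding the model in a BEKK system.

**Keywords:** Multivariate GARCH, Spectral targeting, Glaeser's inequality, Two-step estimation.

**JEL classifications:** C32, C58.

## 1 Introduction

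Targeting makes multivariate GARCH models easier to fit by estimating their unconditional covariance matrix separately from their dynamics. For the $\lambda$-GARCH model of Hetland, Pedersen and Rahbek (2019), Hetland (2020) proposed the spectral targeting estimator (STE). It diagonalizes the sample covariance matrix and then fits one univariate quasi-likelihood to each principal component. His main result is that the STE is consistent and asymptotically normal.

Hetland's proof follows the pattern of the variance targeting literature; see Francq, Horváth and Zakoïan (2011, 2016) for the univariate and CCC models, and Pedersen and Rahbek (2014) for the BEKK model. The general theorems of Straumann and Mikosch (2006) and Bardet and Wintenberger (2009) concern one-step estimators and do not cover the STE. Most of the work in Hetland's ten lemmata goes into three tasks, and we replace each by a brief argument.

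The first task is to dominate the Hessian. A likelihood contribution has the form $\log h+q/h$, and its Hessian contains $q\,\partial h\,\partial h'/h^3$, whose numerator is of degree six in the data. The usual remedy, from Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004), compares the series for $\partial h$ and $h$ term by term, for each type of parameter, and appeals to fractional moments. We use only that $h$ is positive. If $h$ and its second derivative are bounded by $M$, the inequality of Glaeser (1963) gives, locally,
$$
\|\partial h\|^2\le CMh. \tag{1.1}
$$
This lowers the degree from six to four, which is the number of moments assumed.

The second task is to remove the initial values, which is usually done three times: for the likelihood, the score and the Hessian. We do it for the likelihood only. The accumulated effect of the initial values converges uniformly to a *continuous* function of the parameter. It therefore cancels when the likelihood is compared at two consistent estimators, and one such comparison yields the limit distribution.

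The third task is to linearize the first step, for which Hetland rewrites the model as a BEKK system with $p^2$ ARCH matrices. In the basis of the true eigenvectors, the off-diagonal entries of the sample covariance matrix are already averages of martingale differences. The diagonal needs one telescoping sum.

The individual tools are classical. The closest precedent we know for (1.1) in this literature is in Grublytė, Surgailis and Škarnulis (2015), who obtain a bound of this type for a quadratic ARCH model by applying the Cauchy–Schwarz inequality to its series. The telescoping sum is used by Horváth, Kokoszka and Zitikis (2006) and in the targeting papers above, and the eigenvector expansion is as in Anderson (1963). We complete the square as in van der Vaart (1998, proof of Theorem 5.23); Andrews (2001) also works with a quadratic approximation of the GARCH criterion. Non-singularity of the information matrix is deduced from identification as in Comte and Lieberman (2003) and Pedersen and Rahbek (2014), an argument also sketched in a comment in Hetland's source file.

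Sections 2 and 3 define the model and the estimator. Section 4 states the theorems and Section 5 concludes. Appendix A proves the theorems, using five lemmata proved in Appendix B.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. The vector $x^{\odot2}$ holds the squared entries of $x$, and $V_j$ is column $j$ of the matrix $V$. The gradient and Hessian in the full parameter are $\partial$ and $\partial^2$, with subscripts selecting blocks. The letter $C$ is a non-random constant that may change between occurrences. Limits are taken as $T\to\infty$.

## 2 The model

Let $X_t$, $t\in\mathbb Z$, be $p$-dimensional returns, and let $\mathcal F_t=\sigma(X_s:s\le t)$. The $\lambda$-GARCH model is
$$
X_t=V_0Y_t,\qquad y_{j,t}=\mu_{j,t}^{1/2}z_{j,t},\qquad \mu_t=W_0+A_0Y_{t-1}^{\odot2}+B_0\mu_{t-1}. \tag{2.1}
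$$
The matrix $V_0$ is orthogonal and $W_0$ has positive entries. The matrices $A_0$ and $B_0$ have non-negative entries, $B_0$ is diagonal, and $\rho(A_0+B_0)<1$. The vector $\mu_t$ of conditional eigenvalues is $\mathcal F_{t-1}$-measurable. The innovations $Z_t=(z_{1,t},\dots,z_{p,t})'$ are $iid(0,I_p)$, with $Z_t$ independent of $\mathcal F_{t-1}$. Hence
$$
E[Y_tY_t'\mid\mathcal F_{t-1}]=\operatorname{diag}(\mu_t). \tag{2.2}
$$

When $X_t$ is stationary with finite second moments, its covariance matrix is $H_0=V_0\operatorname{diag}(\lambda_0)V_0'$, where $\lambda_0=E\mu_t=(I_p-A_0-B_0)^{-1}W_0$. The recursion can then be written
$$
\mu_t-\lambda_0=A_0(Y_{t-1}^{\odot2}-\lambda_0)+B_0(\mu_{t-1}-\lambda_0). \tag{2.3}
$$

## 3 The two-step estimator

We fix an equation $i\in\{1,\dots,p\}$ and mostly drop it from the notation. Its parameter is $\theta=(\gamma',\kappa')'$, where $\gamma=(\lambda',\operatorname{vec}(V)')'$ and $\kappa=(a',b)'$. The true value $\kappa_0$ consists of row $i$ of $A_0$ and the $i$th diagonal entry $b_0$ of $B_0$.

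### 3.1 The moment step

The estimator $\hat\gamma$ collects the eigenvalues $\hat\lambda_j$ and orthonormal eigenvectors $\hat V_j$ of $T^{-1}\sum_{t=1}^TX_tX_t'$. True and estimated eigenvalues are listed in increasing order, and signs are such that $\hat V_j'V_{0,j}\ge0$; see Remark 4.1.

### 3.2 The likelihood step

Define the polynomials in $\theta$
$$
w(\theta)=(1-b)\lambda_i-a'\lambda,\qquad f_t(\theta)=w(\theta)+a'(V'X_t)^{\odot2},\qquad q_t(\theta)=(V_i'X_t)^2 .
$$
They make sense for every $p\times p$ matrix $V$, and derivatives treat the entries of $V$ as free.

The parameter $\kappa$ ranges over a set $\mathcal K\subset[0,\infty)^{p+1}$. As in Hetland (2020, Section 3), the intercept is positive on the parameter space: $w(\gamma_0,\kappa)>0$ for all $\kappa\in\mathcal K$. In particular $b<1$ on $\mathcal K$.

The filtered eigenvalue is $\tilde h_t=f_{t-1}+b\tilde h_{t-1}$ for $t\ge2$. The starting value $\tilde h_1$ may be any continuous function of $\theta$ with $\tilde h_1\ge w$ for $\kappa\in\mathcal K$. This includes starting from a fixed presample return and covariance matrix. The STE is $\hat\theta=(\hat\gamma',\hat\kappa')'$, where $\hat\kappa$ is a measurable minimizer over $\mathcal K$ of $\tilde L_T(\hat\gamma,\cdot)$, with
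$$
\tilde L_T=\frac1T\sum_{t=1}^T\tilde l_t,\qquad \tilde l_t=\log\tilde h_t+\frac{q_t}{\tilde h_t}.
$$

The stationary counterparts are
$$
h_t=\sum_{k\ge0}b^kf_{t-1-k},\qquad l_t=\log h_t+\frac{q_t}{h_t},\qquad L_T=\frac1T\sum_{t=1}^Tl_t. \tag{3.1}
$$
The sequence $h_t(\theta)$ is the only stationary solution of
$$
x_t=f_{t-1}(\theta)+bx_{t-1}, \tag{3.2}
$$
as one sees by iterating and noting that $b^nx_{t-n}\to0$ in probability. In particular $h_t(\theta_0)=\mu_{i,t}$, and $q_t(\theta_0)/h_t(\theta_0)=z_{i,t}^2$.

## 4 Large-sample properties

The assumptions and theorems are numbered as in Hetland (2020). Consistency requires four assumptions.

**Assumption 4.1.** $X_t$ is strictly stationary and ergodic, and $E\|X_t\|^2<\infty$.

**Assumption 4.2.** The eigenvalues $\lambda_{0,1},\dots,\lambda_{0,p}$ are distinct.

**Assumption 4.3.** $\mathcal K$ is compact and contains $\kappa_0$.

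**Assumption 4.4.** If $\kappa\in\mathcal K$ and $h_t(\gamma_0,\kappa)=h_t(\theta_0)$ almost surely, then $\kappa=\kappa_0$.

**Theorem 4.1** (Hetland, 2020). *If Assumptions 4.1–4.4 hold, then $\hat\theta\to\theta_0$ almost surely.*

**Remark 4.1** (Signs). Suppose each $\hat V_j$ is normalized by making positive a specified coordinate in which $V_{0,j}$ is positive. By Lemma B.3, this rule almost surely agrees with ours for all large $T$. Hetland's rule, which makes the first non-zero entry positive, therefore agrees with ours when the first row of $V_0$ has no zeros. Otherwise it is discontinuous at $H_0$, and one of the other normalizations he allows must be used.

The limit distribution requires two more assumptions.

**Assumption 4.5.** $E\|X_t\|^4<\infty$.

**Assumption 4.6.** $\kappa_0$ is an interior point of $\mathcal K$.

Hetland imposes compactness and interiority on the space of all of $\theta$; we need them only for $\kappa$. Put $u_t=Y_t^{\odot2}-\mu_t$, and let $\omega_t$ stack, in this order, the vectors
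$$
(I_p-A_0-B_0)^{-1}(I_p-B_0)u_t,\qquad
\sum_{k\ne j}\frac{y_{j,t}y_{k,t}}{\lambda_{0,j}-\lambda_{0,k}}V_{0,k}\quad(j=1,\dots,p),\qquad
s_t:=\partial_\kappa l_t(\theta_0). \tag{4.1}
$$
Define $J_0=E[\partial^2_{\kappa\kappa'}l_t(\theta_0)]$, $K_0=E[\partial^2_{\kappa\gamma'}l_t(\theta_0)]$ and $\Omega_0=E[\omega_t\omega_t']$.

**Theorem 4.2** (Hetland, 2020). *If Assumptions 4.1–4.6 hold, then these three matrices are finite, $J_0$ is positive definite, and*
$$
\sqrt T(\hat\theta-\theta_0)=G_0\frac1{\sqrt T}\sum_{t=1}^T\omega_t+o_P(1)\ \overset{D}{\to}\ N(0,G_0\Omega_0G_0'),
\qquad
G_0=\begin{pmatrix}I_{p(p+1)}&0\\-J_0^{-1}K_0&-J_0^{-1}\end{pmatrix}. \tag{4.2}
$$

Appendix A.3 checks that this is the covariance matrix in Hetland's statement.

**Remark 4.2** (Restricted models). Some entries of $\kappa$ may be fixed at zero, as in the model with diagonal $A_0$. Delete those entries from $\kappa$ and from the vector $\xi_t$ in Lemma B.5, and impose Assumption 4.6 on the rest. The proofs are unchanged, because (1.1) does not depend on which coefficients are present.

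## 5 Concluding remarks

The proof uses very little of the GARCH structure to dominate the Hessian. Lemma B.4 applies to any conditional variance that is bounded away from zero and has, together with its first two derivatives, a square-integrable envelope. It does use the fourth moment, so it does not replace the fractional-moment technique for one-step estimators under weaker conditions. For the STE this costs nothing, because that moment is already assumed for the first step.

The linear representation (4.2) holds for every $i$. Stacking these representations gives joint asymptotic normality of the estimators of all $p$ equations.

## A Proofs

Two general limit theorems are used without proof.

**Uniform ergodic theorem** (Ranga Rao, 1962; Straumann and Mikosch, 2006, Theorem 2.7). Let $\psi_t$ be a stationary ergodic sequence of continuous random functions from a compact subset of $\mathbb R^d$ to $\mathbb R^m$, with $E\sup\|\psi_t\|<\infty$. Then $E\psi_t$ is continuous, and almost surely $T^{-1}\sum_{t=1}^T\psi_t\to E\psi_t$ uniformly.

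**Martingale central limit theorem** (Billingsley, 1961, with the Cramér–Wold device). Let $m_t$ be a stationary ergodic sequence of square-integrable vector martingale differences. Then $T^{-1/2}\sum_{t=1}^Tm_t\overset{D}{\to}N(0,E[m_tm_t'])$, where the covariance matrix may be singular.

We apply them only to time-invariant measurable functions of $(X_t,X_{t-1},\dots)$, which are stationary and ergodic by Assumption 4.1.

### A.1 Proof of consistency

Let $\Theta=\mathcal G\times\mathcal K$ and $M_t$ be as in Lemma B.1. That lemma gives $|l_t|\le CM_t$ on $\Theta$. By the uniform ergodic theorem and Lemma B.2, almost surely $\tilde L_T$ converges uniformly on $\Theta$ to the continuous function $\ell=El_t$.

By Lemma B.3, $\hat\gamma\to\gamma_0$ almost surely. So for large $T$ we have $\hat\gamma\in\mathcal G$, the minimizer $\hat\kappa$ exists, and $\tilde L_T(\hat\gamma,\hat\kappa)\le\tilde L_T(\hat\gamma,\kappa_0)$. Every limit point $\bar\kappa$ of $\hat\kappa$ therefore satisfies $\ell(\gamma_0,\bar\kappa)\le\ell(\theta_0)$.

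Now fix $\kappa\in\mathcal K$ and put $\pi_t=\mu_{i,t}/h_t(\gamma_0,\kappa)$. Conditioning on $\mathcal F_{t-1}$ gives
$$
\ell(\gamma_0,\kappa)-\ell(\theta_0)=E[\pi_t-1-\log\pi_t].
$$
This is positive unless $\pi_t=1$ almost surely, which by Assumption 4.4 forces $\kappa=\kappa_0$. Hence $\kappa_0$ is the only limit point of $\hat\kappa$ in the compact set $\mathcal K$. $\qquad\blacksquare$

### A.2 Proof of asymptotic normality

The matrices $J_0$ and $K_0$ are finite by Lemma B.4, and $J_0$ is positive definite by Lemma B.5. Write
$$
g=\sqrt T(\hat\gamma-\gamma_0),\qquad v=\sqrt T(\hat\kappa-\kappa_0),\qquad S=\sqrt T\,\partial_\kappa L_T(\theta_0).
$$

*The moment step.* By (2.2) and Assumption 4.5, $u_t$ and $y_{j,t}y_{k,t}$, $j\ne k$, are square-integrable martingale differences. By Lemma B.5 so is $s_t$, and hence so is $\omega_t$.

Consider the matrix $\Delta$ of Lemma B.3. Its off-diagonal entries are the averages of $y_{j,t}y_{k,t}$, and its diagonal is the average of $d_t=Y_t^{\odot2}-\lambda_0$. Equation (2.3) reads
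$$
d_t-(A_0+B_0)d_{t-1}=u_t-B_0u_{t-1}.
$$
Summing over $t$ gives
$$
(I_p-A_0-B_0)\sum_{t=1}^Td_t=(I_p-B_0)\sum_{t=1}^Tu_t+O_P(1),
$$
since the terms left over at times $0$ and $T$ are $O_P(1)$ by stationarity. The central limit theorem now gives $\Delta=O_P(T^{-1/2})$, so the remainders in Lemma B.3 are $O_P(T^{-1})$. Consequently
$$
\begin{pmatrix}g\\S\end{pmatrix}=\frac1{\sqrt T}\sum_{t=1}^T\omega_t+o_P(1)\ \overset{D}{\to}\ N(0,\Omega_0). \tag{A.1}
$$

*The likelihood step.* Let $\theta_T=\theta_0+\delta_T/\sqrt T$ be any random sequence tending to $\theta_0$ in probability. In the notation of Lemma B.2, $T\tilde L_T=TL_T+R_T$, and $R_T(\theta_T)-R_T(\theta_0)=o_P(1)$ because $R_T$ converges uniformly to a continuous function. By Lemma B.4 and the uniform ergodic theorem, $\partial^2L_T$ converges uniformly near $\theta_0$ to the continuous function $E\partial^2l_t$. Taylor's formula for $L_T$ therefore gives
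$$
T\{\tilde L_T(\theta_T)-\tilde L_T(\theta_0)\}
=\sqrt T\,\partial L_T(\theta_0)'\delta_T+\tfrac12\delta_T'E[\partial^2l_t(\theta_0)]\delta_T+o_P(1+\|\delta_T\|^2). \tag{A.2}
$$

Set $v^*=-J_0^{-1}(S+K_0g)$, which is $O_P(1)$ by (A.1). By Assumption 4.6, $\kappa^*=\kappa_0+v^*/\sqrt T$ lies in $\mathcal K$ with probability tending to one. Apply (A.2) to $(\hat\gamma,\hat\kappa)$, which is consistent by Theorem 4.1, and to $(\hat\gamma,\kappa^*)$, and subtract. The terms involving only the $\gamma$ block cancel. With probability tending to one,
$$
\begin{aligned}
0&\ge T\{\tilde L_T(\hat\gamma,\hat\kappa)-\tilde L_T(\hat\gamma,\kappa^*)\}\\
&=(S+K_0g)'(v-v^*)+\tfrac12v'J_0v-\tfrac12v^{*\prime}J_0v^*+o_P(1+\|v\|^2)\\
&=\tfrac12(v-v^*)'J_0(v-v^*)+o_P(1+\|v-v^*\|^2).
\end{aligned}
$$
Since $J_0$ is positive definite, $v=v^*+o_P(1)$. Together with (A.1), this is (4.2). $\qquad\blacksquare$

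### A.3 Agreement with Hetland's covariance matrix

This subsection only translates notation. Hetland (2020, equation (B.22)) defines $\Omega_0$ as the second moment of a vector built from the matrix $U_t$ given by
$$
\operatorname{vec}(U_t)=(I_{p^2}-\tilde A_0-\tilde B_0)^{-1}(I_{p^2}-\tilde B_0)\operatorname{vec}\big(Y_tY_t'-\operatorname{diag}(\mu_t)\big).
$$
His $\tilde A_0$ acts as $A_0$ on the diagonal entries of a matrix and annihilates the others. His $\tilde B_0$ multiplies entry $(j,k)$ by $(B_{0,jj}B_{0,kk})^{1/2}<1$. So the diagonal of $U_t$ is the first vector in (4.1). Off the diagonal the two factors cancel, leaving $y_{j,t}y_{k,t}$.

His vector stacks the diagonal of $U_t$, the vectors $(\lambda_{0,j}I_p-H_0)^+V_0U_tV_0'V_{0,j}$, and $s_t$. The pseudo-inverse equals $\sum_{k\ne j}V_{0,k}V_{0,k}'/(\lambda_{0,j}-\lambda_{0,k})$, so this vector is $\omega_t$. His $J_0$ and $K_0$ are defined as ours. The block printed as $-J_0^{-1}K_0'$ in his equation (4.1) is not conformable and should be read as $-K_0'J_0^{-1}$.

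## B Lemmata

### B.1 Lemmata used for consistency

**Lemma B.1** (A common envelope). *Let Assumptions 4.1 and 4.3 hold. There are a closed ball $\mathcal G\subset\mathbb R^{p(p+1)}$ centred at $\gamma_0$, a constant $c>0$, and a stationary sequence $M_t\ge1$ with $EM_t<\infty$, such that almost surely on $\Theta=\mathcal G\times\mathcal K$:*

1. *$h_t\ge c$ and $\tilde h_t\ge c$;*
2. *$h_t$ and $q_t$ are twice continuously differentiable, and they and their first two derivatives are bounded in norm by $M_t$.*

*If Assumption 4.5 also holds, then $EM_t^2<\infty$.*

*Proof.* The function $w$ is continuous, and positive on the compact set $\{\gamma_0\}\times\mathcal K$. So $w\ge c>0$ on $\Theta$ if $\mathcal G$ is small enough. As $f_t\ge w$ and $\tilde h_1\ge w$, part 1 follows.

Choose $\phi$ with $\max_{\mathcal K}b<\phi<1$. On a small neighbourhood of $\Theta$, the function $b^k$ and its first two derivatives are bounded by $C\phi^k$. The polynomials $f_t$ and $q_t$ and their first two derivatives are bounded there by $C(1+\|X_t\|^2)$. Termwise differentiation in (3.1) gives part 2 with
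$$
M_t=C\sum_{k\ge0}\phi^k(1+\|X_{t-k}\|^2).
$$
Both moment bounds follow from Minkowski's inequality. $\qquad\blacksquare$

**Lemma B.2** (Initial values). *Let Assumptions 4.1 and 4.3 hold. Almost surely, $R_T=\sum_{t=1}^T(\tilde l_t-l_t)$ converges uniformly on $\Theta$ to a continuous function.*

*Proof.* We have $\tilde h_t-h_t=b^{t-1}(\tilde h_1-h_1)$. On $[c,\infty)$, the map $x\mapsto\log x+q_t/x$ is Lipschitz with constant $CM_t$. With $\phi$ as in the previous proof,
$$
\sum_{t\ge1}\sup_\Theta|\tilde l_t-l_t|\le C\sup_\Theta|\tilde h_1-h_1|\sum_{t\ge1}\phi^{t-1}M_t .
$$
The last series has finite mean, so it is finite almost surely. Each $\tilde l_t-l_t$ is continuous, and the claim follows. $\qquad\blacksquare$

**Lemma B.3** (Sample eigenvalues and eigenvectors). *Let Assumptions 4.1 and 4.2 hold, and put $\Delta=T^{-1}\sum_{t=1}^TY_tY_t'-\operatorname{diag}(\lambda_0)$. Almost surely $\Delta\to0$ and*
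$$
\hat\lambda_j-\lambda_{0,j}=\Delta_{jj}+O(\|\Delta\|^2),\qquad
\hat V_j-V_{0,j}=\sum_{k\ne j}\frac{\Delta_{kj}}{\lambda_{0,j}-\lambda_{0,k}}V_{0,k}+O(\|\Delta\|^2).
$$

*Proof.* The ergodic theorem gives $\Delta\to0$, so $\hat\lambda\to\lambda_0$ by continuity of ordered eigenvalues. The unit vector $x=V_0'\hat V_j$ has $x_j\ge0$ and is an eigenvector of $\operatorname{diag}(\lambda_0)+\Delta$ with eigenvalue $\hat\lambda_j$. That is,
$$
(\hat\lambda_j-\lambda_{0,k})x_k=(\Delta x)_k,\qquad k=1,\dots,p. \tag{B.1}
$$
For $k\ne j$ the first factor has a non-zero limit, so $x_k=O(\|\Delta\|)$. It follows that $x_j=1+O(\|\Delta\|^2)$, and that the right side of (B.1) is $\Delta_{kj}+O(\|\Delta\|^2)$. Taking $k=j$ gives the first expansion. Taking $k\ne j$ then gives the second, since $\hat V_j=\sum_kx_kV_{0,k}$. $\qquad\blacksquare$

### B.2 Lemmata used for asymptotic normality

**Lemma B.4** (Domination of the Hessian). *Let Assumptions 4.1–4.6 hold. On some closed ball $\mathcal N$ centred at $\theta_0$,*
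$$
\|\partial^2\log h_t\|\le CM_t\qquad\text{and}\qquad\|\partial^2l_t\|\le CM_t^2 .
$$
*In particular $E\sup_{\mathcal N}\|\partial^2l_t\|<\infty$.*

*Proof.* By Assumption 4.6, $\Theta$ contains a closed ball of some radius $2r$ around $\theta_0$. Let $\mathcal N$ have radius $r$. Take $\theta\in\mathcal N$, a unit vector $e$, and the step length $\tau=r\sqrt{h_t(\theta)/M_t}\le r$. By Taylor's formula and Lemma B.1,
$$
0\le h_t(\theta-\tau e)\le h_t(\theta)-\tau e'\partial h_t(\theta)+\tfrac12M_t\tau^2=\big(1+\tfrac12r^2\big)h_t(\theta)-\tau e'\partial h_t(\theta).
$$
Dividing by $\tau$ and maximizing over $e$ gives Glaeser's inequality,
$$
\|\partial h_t\|^2\le(1/r+r/2)^2M_th_t\quad\text{on }\mathcal N .
$$

Let $F(x)$ be either $\log x$ or $1/x$. Both $F'(x)$ and $xF''(x)$ are bounded on $[c,\infty)$. Hence on $\mathcal N$ we have $\|\partial[F(h_t)]\|\le CM_t$ and
$$
\|\partial^2[F(h_t)]\|\le|F'(h_t)|\,\|\partial^2h_t\|+|F''(h_t)|\,\|\partial h_t\|^2\le CM_t .
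$$
Also $1/h_t\le1/c$, while $q_t$ and its first two derivatives are bounded by $M_t$. The product rule applied to $l_t=\log h_t+q_t\cdot(1/h_t)$ completes the proof. $\qquad\blacksquare$

**Lemma B.5** (Score and information). *Let Assumptions 4.1–4.6 hold. Then $s_t$ is a square-integrable martingale difference, and $J_0$ is positive definite.*

*Proof.* Since $q_t$ does not depend on $\kappa$, we have $\partial_\kappa l_t=(1-q_t/h_t)\,\partial_\kappa\log h_t$. With $D_t=\partial_\kappa\log h_t(\theta_0)$, this gives
$$
s_t=(1-z_{i,t}^2)D_t,\qquad
\partial^2_{\kappa\kappa'}l_t(\theta_0)=(1-z_{i,t}^2)\,\partial^2_{\kappa\kappa'}\log h_t(\theta_0)+z_{i,t}^2D_tD_t' .
$$
Both $z_{i,t}^2$ and $\|D_t\|$ are at most $M_t/c$, so they are square-integrable, and $\partial^2\log h_t(\theta_0)$ is integrable by Lemma B.4. The function $h_t$ is $\mathcal F_{t-1}$-measurable, whereas $z_{i,t}^2$ is independent of $\mathcal F_{t-1}$ and has mean one. This proves the claim about $s_t$ and shows that $J_0=E[D_tD_t']$.

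At $\gamma=\gamma_0$, recursion (3.2) for $h_t$ reads
$$
h_t-\lambda_{0,i}=a'(Y_{t-1}^{\odot2}-\lambda_0)+b(h_{t-1}-\lambda_{0,i}).
$$
Let $\xi_t=\big((Y_t^{\odot2}-\lambda_0)',\ \mu_{i,t}-\lambda_{0,i}\big)'$. Evaluating and differentiating the recursion at $\kappa_0$ gives
$$
\mu_{i,t}-\lambda_{0,i}=\kappa_0'\xi_{t-1},\qquad
\partial_\kappa h_t(\theta_0)=\xi_{t-1}+b_0\,\partial_\kappa h_{t-1}(\theta_0). \tag{B.2}
$$

Suppose $x'J_0x=0$. Then $x'\partial_\kappa h_t(\theta_0)=0$ almost surely for every $t$, so $x'\xi_{t-1}=0$ by the second identity in (B.2). The first identity therefore remains true with $\kappa_0$ replaced by $\kappa=\kappa_0+\varepsilon x$, which lies in $\mathcal K$ for small $\varepsilon>0$. This says that $\mu_{i,t}$ is a stationary solution of (3.2) at $(\gamma_0,\kappa)$. By uniqueness, $h_t(\gamma_0,\kappa)=\mu_{i,t}=h_t(\theta_0)$ almost surely, and Assumption 4.4 gives $x=0$. $\qquad\blacksquare$
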